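# Sample complexity of improving on a benchmark policy under truncation by death

Claude

*Autonomous unpublished manuscript*

## Abstract

When outcomes are truncated by death, Huang and Jiang (2026) choose a treatment policy by minimizing worst-case regret against a benchmark, subject to no loss of survival. We ask how many observations any method needs before the learned policy has negative worst-case regret and satisfies the constraint. We assume a binary outcome, monotone survival, and a propensity score and benchmark that are known and bounded away from 0 and 1. There are $K$ covariate strata of comparable size, with $K$ large but not exponentially so. The average survival effect is at least $\theta$ and the attainable gain is at least $g$, where both are small.

For learners that must be safe under every law, we prove lower and upper bounds on the sample size. They agree up to constants outside one transition window, and up to a factor $\log K$ inside it. Securing a small fixed fraction of $g$ takes of order $K/(\theta g)^2$ observations. For $\theta\le g$ and outside the window, finding any improvement takes of order
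$$\frac{\sqrt K}{\theta^2g^2}+\frac{K}{g^4\log K}.$$
The last term does not involve $\theta$, because a weaker survival effect narrows the identification bounds and raises the shadow price of the constraint by the same factor. That term can be replaced by $K\log K$ if the learner is judged by actual utility and the survival effect is uniformly of order $\theta\ll g$. We also obtain the rates for Hölder regressions of order at most one.

**Keywords:** minimax lower bound, partial identification, principal stratification, safe policy improvement, survival constraint

## 1 Introduction

A new treatment policy is usually adopted only on evidence that it improves on the one in use. Such evidence is hard to obtain when the outcome exists only for survivors. The natural comparison is among units who would survive under either treatment (Frangakis and Rubin, 2002), and their mean outcome under treatment can only be bounded (Zhang and Rubin, 2003; Imai, 2008).

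Huang and Jiang (2026) minimize the worst-case regret over these bounds, relative to a benchmark, among policies whose survival rate is at least that of the benchmark. Their population solution is never worse than the benchmark. For a fixed law, under margin and nuisance rate conditions, they show that a plug-in policy is asymptotically feasible and bound its excess regret (their Theorems 5 and 6). These results do not say when the learned policy starts to beat the benchmark, or whether another method could do so sooner.

We answer these questions for a known propensity score and a known stochastic benchmark. Section 2 sets up the model. Section 3 gives a lower bound on the sample size needed to secure a fraction $\phi$ of the attainable gain, from $\phi=0$ up to a small constant. The bound shows that narrow identification bounds need not be harmless. Even when their width is negligible next to the attainable gain, guarding against the worst case can increase the required sample size by a power of the number of strata.

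Section 4 constructs a learner that attains the bound, apart from a logarithmic factor in one window. With high probability, at every sample size, it satisfies the survival constraint exactly. It needs no margin condition and no pointwise positivity of the survival effect. We then show that, when the bounds are uniformly narrow, a guarantee on actual utility can be much cheaper than a guarantee on worst-case regret. Section 5 concludes. Proofs are in the Supplementary Material.

Worst-case policy criteria also appear in Kallus and Zhou (2018) and Park et al. (2026). Checking a candidate on held-out data, and otherwise keeping the benchmark, is the approach of Thomas et al. (2015); see also Cho et al. (2024) and Bastani et al. (2025). Bastani et al. (2026) distinguish the sample complexities of finding optimal and improving policies when effects are point identified. Sun (2021) shows that uniform feasibility and uniform optimality can conflict under an estimated constraint. To our knowledge, no earlier work gives a lower bound for the problem of Huang and Jiang, where one function controls both the identified set and the constraint.

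Our formula for $\phi=0$ has the same form as the sample complexity of tolerant distribution testing (Canonne et al., 2022), with tolerance of order $\theta\min(\theta,g)$ and separation of order $\theta g$. Our lower bound of order $K/\log K$ is not a testing bound, however: it applies to a learner who is told that an improvement exists. The $\sqrt K$ term uses the classical mixture argument (Ingster and Suslina, 2003; Paninski, 2008). The upper bound uses the half-space argument of Blackwell (1956).

Throughout, $x_+=\max(x,0)$ and $x_-=\max(-x,0)$, and inequalities between vectors are coordinatewise. Positive constants $c,C,c_0,C_0,\dots$ depend only on the fixed parameters $b,F,\delta,s,d,L$ introduced below, unless stated otherwise. Unnumbered constants may change between lines, and $\asymp$ means equality up to such constants.

## 2 Notation and assumptions

We observe $n$ independent copies of $(X,Z,S,SY)$. Here $X$ is a covariate, $Z$ a binary treatment, $S$ the survival indicator and $Y$ a binary outcome. We set $SY=0$ when $S=0$. A policy is a map $\pi:\mathcal X\to[0,1]$, and $\varpi$ is the benchmark.

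**Assumption 1 (Design).** Given $X$, treatment is independent of the potential outcomes and potential survival statuses. The propensity score $e(x)$ and the benchmark $\varpi(x)$ are known and lie in $[b,1-b]$, where $b>0$.

**Assumption 2 (Monotonicity).** $S(1)\ge S(0)$.

Let $p_z(x)=\mathbb E(S\mid Z=z,X=x)$ and $q_z(x)=\mathbb E(SY\mid Z=z,X=x)$. Write
$$\tau=p_1-p_0\ge0,\qquad \Delta=q_1-q_0,\qquad \bar\tau=\mathbb E\,\tau(X),\qquad \bar p_0=\mathbb E\,p_0(X).$$

**Assumption 3 (Covariates).** For some $F\ge1$, one of the following models holds.

- *Model D.* $\mathcal X=\{1,\dots,K\}$ and $1/(FK)\le\mathbb P(X=j)\le F/K$.
- *Model H.* $\mathcal X=[0,1]^d$ and $X$ has a density with values in $[1/F,F]$. Each $f\in\{p_0,p_1,q_0,q_1\}$ satisfies $|f(x)-f(x')|\le L\|x-x'\|_\infty^s$, where $0<s\le1$.

Let $\mathcal P$ be the class of laws satisfying these assumptions. The distribution of $X$ is unknown.

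Let $V(\pi)$ be the mean outcome under $\pi$ among always-survivors, and let $m_{11}(x)$ be their conditional mean of $Y(1)$. With $u=\pi-\varpi$ and $A=p_0m_{11}-q_0$, the *actual gain* is
$$\Gamma^\circ(\pi)=\mathbb E(uA)=\bar p_0\{V(\pi)-V(\varpi)\}.$$
By Theorem 1 and Corollary 1 of Huang and Jiang (2026), the sharp bounds on $A$ are
$$A_L=\max(\Delta-\tau,\,-q_0),\qquad A_U=\min(\Delta,\,p_0-q_0).$$
Their worst-case regret is $R_{\sup}(\pi,\varpi)=-\Gamma(\pi)/\bar p_0$ and their constraint is $\Sigma(\pi)\ge0$, where
$$\Gamma(\pi)=\mathbb E(u_+A_L-u_-A_U)=\mathbb E\min(uA_L,uA_U),\qquad \Sigma(\pi)=\mathbb E(u\tau).$$
We call $\Gamma$ the *worst-case gain*. Their optimal policy thresholds the priority scores $A_L/\tau$ and $A_U/\tau$, and achieves the *attainable gain*
$$G=\sup\{\Gamma(\pi):\Sigma(\pi)\ge0\}.$$

## 3 Limits of policy improvement

### 3.1 Formulation of the improvement problem

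Fix $\delta\in(0,1/4]$. A learner maps the sample, possibly with randomization, to a policy $\hat\pi$. It is *safe* if, under every law in $\mathcal P$,
$$\mathbb P\{\Gamma(\hat\pi)\ge0,\ \Sigma(\hat\pi)\ge0\}\ge1-\delta.\tag{1}$$
Always returning $\varpi$ is safe. We also require, under every law in $\mathcal P(\theta,g)=\{P\in\mathcal P:\bar\tau\ge\theta,\ G\ge g\}$, that
$$\mathbb P\{\Gamma(\hat\pi)>\phi g,\ \Sigma(\hat\pi)\ge0\}\ge1-\delta.\tag{2}$$
Let $N(\theta,g,\phi)$ be the least $n$ for which a safe learner satisfies (2). The case $\phi=0$ asks for any strict improvement.

In Model H we define the effective number of strata to be $K=(\theta g)^{-d/s}$. In both models we work in the range
$$0<\theta,g\le c_0,\qquad 0\le\phi\le c_0,\qquad K\ge1/c_0,\qquad g\max(g,\theta)\log K\le c_0,\tag{3}$$
where $c_0$ is a sufficiently small constant. Put $\kappa=\min(1,\theta/g)$, and with $\kappa/0=\infty$ define
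$$\Psi(Q)=\frac1{\theta^2g^2}\left[\sqrt K+K\phi^2+\frac{K\kappa^2}{\log\{3+\min(\kappa/\phi,\,Q)\}}\right].$$

### 3.2 Lower bound

**Theorem 1.** Under Assumptions 1–3 and condition (3), the following hold.

(a) $N(\theta,g,\phi)\ge c\,\Psi(K)$.

(b) Let a learner, safe or not, satisfy (2) under those laws in $\mathcal P(\theta,g)$ for which $\theta\le\tau(x)\le3\theta$ at every $x$. Then $n$ is at least $c$ times the sum of the second and third terms of $\Psi(K)$.

(c) In Model H with $g\ge\theta$, part (b) remains true if the laws are further restricted so that both priority scores have densities bounded by $d$.

The first term of $\Psi$ is the cost of detecting that the benchmark can be improved. The second is the cost of securing a given share of the gain. The third equals $K/g^4$, up to its logarithm, for every $\theta\le g$.

A heuristic calculation explains the third term. The shadow price $\lambda$ of the constraint can be of order $1/\theta$. The score $A+\lambda\tau$ in a stratum is then observed with noise of order $\theta^{-1}\sqrt{K/n}$. If the true scores are $\pm g$, their posterior means are of order $g^2\theta\sqrt{n/K}$, and the largest is greater by a factor $\sqrt{\log K}$. A change of treatment pays off in the worst case only if this exceeds the width of $[A_L,A_U]$, which is of order $\theta$. The factor $\theta$ cancels.

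The bounds also apply to observational studies, since the learner may ignore its knowledge of $e$. The laws in part (c) satisfy the positivity condition of Huang and Jiang and their margin condition, Assumption 6(a), with exponent one. Those conditions therefore do not remove the obstacle.

## 4 Safe policy learning

### 4.1 Construction of the learner

Near the lower bound, most priority scores cannot be estimated well enough to threshold. We instead form a family of weak candidate policies and combine them.

Partition $\mathcal X$ into cells $I_j$, and let $J$ be the index of the cell containing $X$. In Model D the cells are the strata. In Model H they are cubes of side $1/M$, where $M=\lceil\{32L/(\theta g)\}^{1/s}\rceil$, and in the construction $K$ stands for $M^d$. Let $W=Z/e(X)-(1-Z)/\{1-e(X)\}$, and define vectors in $[-1,1]^2$ by
$$\xi^0=-bW(SY,\ S),\qquad \xi^1=bW(SY-S,\ S),\qquad \xi^2=b\left(-\frac{(1-Z)SY}{1-e(X)},\ WS\right).$$
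Their conditional means given $X$ are $-b(\Delta,\tau)$, $b(\Delta-\tau,\tau)$ and $b(-q_0,\tau)$. The first describes a decrease in treatment. The other two describe an increase, one for each branch of $A_L$.

For $w\in[0,1]$ let $\ell_w(y_1,y_2)=wy_1+(1-w)y_2$. Let $\varphi_t(y)=\min\{1,(y-t)_+\}$ and $r_t=C_1t^3/\sqrt n$, with $C_1$ as in Lemma S2.

**Estimator 1.** Let $m=\lfloor n/(8FK)\rfloor$, and let $t$ range over the integers in $[1,\sqrt m/8]$.

- *Step 1.* Return $\varpi$ if $m<64$, or if some cell contains fewer than $m$ of the first $\lfloor n/2\rfloor$ observations. Otherwise let $\xi^i_{j1},\dots,\xi^i_{jm}$ come from the first $m$ observations in cell $j$. Compute
$$z^i_j(w,t)=\mathbb E\Big\{\varphi_t\Big(m^{-1/2}\sum_{l=1}^m\varsigma_l\Big)\ \Big|\ \text{data}\Big\},\qquad i=0,1,2,$$
where the $\varsigma_l\in\{-1,1\}$ are conditionally independent with means $\ell_w(\xi^i_{jl})$.

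- *Step 2.* For $i=1,2$, form the candidate $\pi_{i,w,t}=\varpi+b\{z^i_J(w,t)-z^0_J(w,t)\}$. Let $\hat T(i,w,t)$ be the average of $z^i_J\xi^i+z^0_J\xi^0$ over the remaining observations.

- *Step 3.* Consider convex combinations of candidates with a common $t$, together with the same combinations of the vectors $\hat T-(r_t,r_t)$. Keep those whose vector is nonnegative. Over all $t$, return one with the largest first coordinate, or $\varpi$ if none is kept.

The weight $w$ indexes the unknown shadow price, and $t$ controls how selective a candidate is. The random signs make the expected weight the same function of the true score in every cell. Without them, a selective rule would favor the noisiest cells.

### 4.2 Statistical guarantees

**Theorem 2.** Under Assumptions 1–3, Estimator 1 is safe for every $n$. If (3) holds and $n\ge C\,\Psi(\sqrt K\kappa^2)$, it also satisfies (2). Hence, under (3),
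$$c\,\Psi(K)\le N(\theta,g,\phi)\le C\,\Psi(\sqrt K\kappa^2).$$

In Model D the learner uses none of $\theta$, $g$ and $\phi$. The two bounds agree up to constants in each of the following cases:

- $\sqrt K\kappa^2\le1$;
- $\sqrt K\kappa^2\ge K^\zeta$ for a fixed $\zeta>0$, with constants depending on $\zeta$;
- $\phi\ge1/(\kappa\sqrt K)$.

In the remaining window, their ratio is at most $C\log K$. For fixed $\phi\in(0,c_0]$, both are of order $K/(\theta g)^2$.

In Model H, the bounds give the exact order of the smallest gain that can be exploited.

**Corollary 1.** Under Assumptions 1 and 2 and Model H, let $\theta=c_0n^{-a}$ with $0\le a<\min\{s/d,\ 2s/(4s+d)\}$. Define
$$g_n=\begin{cases}\theta^{-1}(n\log n)^{-s/(2s+d)},& a\le s/(4s+2d),\\[2pt] \theta^{-d/(4s+d)}(n\log n)^{-s/(4s+d)},& s/(4s+2d)<a<1/4,\\[2pt] \theta^{-1}n^{-2s/(4s+d)},& a\ge1/4.\end{cases}$$
For constants that may also depend on $a$, and for all large $n$,
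$$N(\theta,Cg_n,0)\le n<N(\theta,cg_n,0).$$
If $a<s/(2s+d)$, the same statement holds for $\phi=c_0$ with $g_n=\theta^{-1}n^{-s/(2s+d)}$.

In the first regime, any improvement is only logarithmically easier to obtain than a fixed share of the gain. In the other two it is polynomially easier. Thus a bound on excess regret alone cannot identify when improvement first becomes possible. The third regime is nonempty when $s>d/4$, and it then begins at $\theta\asymp n^{-1/4}$ regardless of $s$ and $d$.

### 4.3 Actual gain and worst-case gain

The quantity $\Gamma(\hat\pi)$ lets the least favorable $m_{11}$ depend on the learned policy, whereas the true $m_{11}$ is fixed before sampling. When the bounds are narrow, this difference accounts for the third term of $\Psi$.

**Theorem 3.** Let Assumptions 1–3 and condition (3) hold, with $\theta\le c_0g$. Restrict $\mathcal P$ to laws with $\tau(x)\le3\theta$ at every $x$. There is a learner, using $\theta$ but not $m_{11}$, that satisfies (1) with $\Gamma^\circ$ in place of $\Gamma$. It satisfies (2) with $\Gamma^\circ$ in place of $\Gamma$ whenever
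$$n\ge C\left\{K\log K+\frac{\sqrt K+K\phi^2}{\theta^2g^2}\right\}.$$

Theorem 1(b) applies to the same restricted class, so the two criteria can be compared directly. For example, take Model D with $g=K^{-1/8}$ and $\theta=K^{-1/4}$. The width of the bounds is a vanishing fraction of $g$, yet the sample sizes differ polynomially.

| Goal, with survival preserved | Order of the sample size |
|---|---|
| Positive actual gain | at most $K^{5/4}$ |
| Positive worst-case gain | $K^{3/2}/\log K$ |
| Worst-case gain above $c_0g$ | $K^{7/4}$ |

## 5 Discussion

Under truncation by death, a small survival effect makes the survivor utility nearly identified and makes the survival constraint hard to use. For the worst-case criterion, these two effects offset each other. Several questions remain.

First, we have not determined the logarithmic factor in the transition window. Our constants are also not optimized, so Estimator 1 establishes attainability and would need tuning for practical use.

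Second, the upper bounds require a known propensity score and, for continuous covariates, smoothness at most one. Estimating the propensity score may add further terms.

Third, a deterministic benchmark can be changed in only one direction at each covariate value. Our learner uses both directions, so that case needs a separate analysis.

# Supplementary Material

In the proofs of the theorems, $K$ is the number of cells actually used. In Model H this is within a constant factor of $(\theta g)^{-d/s}$. Such a factor changes each term of $\Psi$ by a constant factor, and preserves (3) with $Cc_0$ in place of $c_0$. The constant $c_0$ is chosen last.

## S1 Proof of Theorem 1

### S1.1 A family of laws

Put $\psi_0=1$ in Model D and $\psi_0=2^{-d}$ in Model H. Define
$$C_0=\frac{120}{b\psi_0},\qquad \epsilon=8C_0\theta g,\qquad k=\min(\theta,g)=\kappa g,\qquad \lambda=\frac1{8\theta}.$$
By (3), we may assume $\epsilon\le\theta\le1/24$. Let $X$ be uniform, and define $\psi,\chi:\mathcal X\to[0,1]$ as follows.

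- In Model D, $\psi=1$ and $\chi(j)=\mathbf 1(j\text{ odd})$.
- In Model H, use cubes of side $1/M$ with $M=\lfloor\{L/(2\epsilon)\}^{1/s}\rfloor$. On the cube with center $x^{(j)}$, let $\psi(x)=1-2M\|x-x^{(j)}\|_\infty$. Let $\chi(x)=\min\{1,(3x_1-1)_+\}$.

In both cases $\mathbb P(\psi\ge1/2\mid J)=\psi_0$. Also, $\chi\equiv1$ on at least $K/4$ cells and $\chi\equiv0$ on at least $K/4$ cells.

For $\omega\in\{-1,1\}^K\cup\{0\}$, define $P_\omega$ by
$$p_0=\tfrac12,\qquad \tau=2\theta+\epsilon\,\omega_J\psi,\qquad q_1=\tfrac18,\qquad q_0=\tfrac38-k-2(\theta-k)\chi.$$
To realize this law, give always-survivors, protected units and never-survivors the probabilities $1/2$, $\tau$ and $1/2-\tau$. Let $Y(z)$ have mean $q_z/p_z$ whenever it is defined.

In Model H, $\tau$ has Hölder constant at most $2\epsilon M^s\le L$, and $q_0$ has Hölder constant at most $6\theta\le L$. Thus $P_\omega\in\mathcal P$ in both models, and $\theta\le\tau\le3\theta$.

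Since $\tau\le q_1\le p_0$, we have $A_L=\Delta-\tau$ and $A_U=\Delta$. Therefore
$$\begin{aligned}A_L+\lambda\tau&=-k-2(\theta-k)(1-\chi)+(1-8\theta)C_0g\,\omega_J\psi,\\ -(A_U+\lambda\tau)&=-k-2(\theta-k)\chi-C_0g\,\omega_J\psi.\end{aligned}\tag{S1}$$

Draw $\omega$ uniformly from $\{-1,1\}^K$. Let $\Omega$ be the event that at least $K/10$ cells have $\chi\equiv1$ and $\omega_j=1$, and at least $K/10$ cells have $\chi\equiv0$ and $\omega_j=-1$. For large $K$, $\mathbb P(\Omega)\ge0.95$.

On $\Omega$, let $E_+$ and $E_-$ be the parts of these two groups of cells where $\psi\ge1/2$. Each has probability at least $\psi_0/10$. Take
$$u=\frac{b\psi_0\theta}{10}\left\{\frac{\mathbf 1_{E_+}}{\mathbb E(\tau\mathbf 1_{E_+})}-\frac{\mathbf 1_{E_-}}{\mathbb E(\tau\mathbf 1_{E_-})}\right\}.$$
Then $|u|\le b$, $\Sigma(\varpi+u)=0$ and $\mathbb E|u|\ge b\psi_0/15$. The first line of (S1) is at least $C_0g/8$ on $E_+$, and the second is at least $C_0g/8$ on $E_-$. Hence $\Gamma(\varpi+u)\ge g$, so $P_\omega\in\mathcal P(\theta,g)$ on $\Omega$.

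For an arbitrary policy, put $y_j=\mathbb E[\psi\{(1-8\theta)u_+-u_-\}\mid J=j]$. This depends on the policy but not on $\omega$, and $|y_j|\le\mathbb E(|u|\mid J=j)\le1$. By (S1),
$$\Gamma+\lambda\Sigma\le-k\,\mathbb E|u|+\frac{C_0g}K\sum_j\omega_jy_j.\tag{S2}$$
Thus the event in (2) implies
$$C_0\sum_j\omega_jy_j>\kappa\sum_j|y_j|+K\phi.\tag{S3}$$

Finally, $dP_\omega/dP_0=1+\omega_J\eta$, where
$$\eta=\epsilon\psi(X)Z\left\{\frac{\mathbf 1(S=1,Y=0)}{3/8+2\theta}-\frac{\mathbf 1(S=0)}{1/2-2\theta}\right\}.$$
We have $|\eta|\le3\epsilon\le1/8$ and $\mathbb E_0(\eta\mid X)=0$.

### S1.2 The first term

Under $P_0$, (S2) shows that $\Gamma\ge0$ and $\Sigma\ge0$ force $u=0$ almost everywhere. A safe learner therefore has $\mathbb E|u|>0$ with probability at most $1/4$.

Under the mixture $\bar P=\mathbb E_\omega P_\omega^n$, requirement (2) makes this probability at least $0.95\times0.75$. The total variation distance between $\bar P$ and $P_0^n$ is thus at least $0.46$.

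Let $v_j=\mathbb E_0(\eta^2\mid J=j)\le9\epsilon^2$, and let $\omega'$ be an independent copy of $\omega$. Then
$$\mathbb E_0\Big(\frac{d\bar P}{dP_0^n}\Big)^2=\mathbb E\Big(1+\frac1K\sum_j\omega_j\omega_j'v_j\Big)^n\le\prod_j\cosh\frac{nv_j}K\le\exp\frac{81n^2\epsilon^4}{2K}.$$
The left side is at least $1+4(0.46)^2$, so $n\ge c\sqrt K/\epsilon^2$.

### S1.3 The second and third terms

This part uses only (2), and only for the laws $P_\omega$ with $\omega\in\Omega$. Under the prior, the learner fails with probability at most $0.3$. Put $\nu^2=n\epsilon^2/K$. If $\nu>1$, both required bounds hold, so assume $\nu\le1$.

The likelihood factorizes over cells. Given the data and the learner's randomization, the $\omega_j$ are therefore independent, with means
$$\mu_j=\tanh O_j,\qquad O_j=\sum_{l=1}^n\mathbf 1(J_l=j)\operatorname{artanh}\eta_l.$$
Define the event
$$\mathcal E=\Big\{\sum_j|\mu_j|\,\mathbf 1\Big(|\mu_j|>\frac\kappa{8C_0}\Big)\le\frac{K\phi}{8C_0}\Big\}.$$
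On $\mathcal E$, the quantity $C_0\sum_j|\mu_jy_j|$ is at most one eighth of the right side of (S3).

Generate the posterior as follows. Independently mark cell $j$ with probability $|\mu_j|$. Set $\omega_j=\operatorname{sign}(\mu_j)$ in marked cells, and use fair signs in the others.

On $\mathcal E$, Markov's inequality shows that, with probability at least $7/8$, the marked cells contribute no more than the right side of (S3). Given the marks, the unmarked cells contribute a symmetric variable, which is nonpositive with probability at least $1/2$. The conditional failure probability on $\mathcal E$ is thus at least $7/16$. It follows that
$$\mathbb P(\mathcal E^c)\ge1-0.3\times16/7>0.3.\tag{S4}$$

Under each $P_\omega$, the variable $O_j$ is a sum of $n$ independent terms bounded by $4\epsilon$, and $\operatorname{Var}O_j\le16\nu^2$. Since $|\operatorname{artanh}\eta-\eta|\le|\eta|^3$,
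$$|\mathbb E\,O_j|=n\,\big|\mathbb E_0\{\mathbf 1(J=j)(1+\omega_j\eta)\operatorname{artanh}\eta\}\big|\le C\nu^2.$$
In particular, $\mathbb E\,O_j^2\le C\nu^2$.

Let $p^*=\max_j\mathbb P\{|O_j|>\kappa/(8C_0)\}$, and note that $|\mu_j|\le|O_j|$. A union bound gives $\mathbb P(\mathcal E^c)\le Kp^*$. The Markov and Cauchy–Schwarz inequalities give $\phi\,\mathbb P(\mathcal E^c)\le C\nu\sqrt{p^*}$. By (S4),
$$p^*\ge0.3/K,\qquad \nu\sqrt{p^*}\ge c\phi.\tag{S5}$$
Hence $\nu\ge c\phi$, which gives the second term.

The third term is immediate unless $\nu\le c\kappa$ for a small constant $c$. In that case $|\mathbb E\,O_j|\le\kappa/(16C_0)$ under each $P_\omega$, and Bernstein's inequality gives
$$p^*\le2\exp\{-c\min(\kappa^2/\nu^2,\ \kappa/\epsilon)\}.$$
With $Q=\min(\kappa/\phi,K)$, (S5) also gives $p^*\ge c(3+Q)^{-2}$. Thus
$$\min(\kappa^2/\nu^2,\ \kappa/\epsilon)\le C\log(3+Q)\le2C\log K.$$
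By (3), $\kappa/\epsilon=1/\{8C_0g\max(g,\theta)\}$ exceeds $2C\log K$ when $c_0$ is small. Therefore $\nu^2\ge c\kappa^2/\log(3+Q)$. This proves (b), and together with Section S1.2 it proves (a).

For (c), $g\ge\theta$ gives $k=\theta$, so $\Delta=\theta-1/4$ is constant. The density of $\psi(X)$ is at most $d$, so that of $\tau(X)$ is at most $d/\epsilon$. The priority scores are $\Delta/\tau$ and $\Delta/\tau-1$. Both are monotone in $\tau$, with derivative at least $1/(72\theta^2)$. Their densities are therefore at most $72d\theta^2/\epsilon\le d$. ∎

## S2 Proof of Theorem 2

Extend the first half of the sample by independent observations until every cell contains $m$ of them. The selected observations are then independent draws from the respective cell distributions. This extension does not change the weights when Step 1 proceeds.

Write
$$f_j=\mathbb P(J=j),\qquad v^i_j=\mathbb E(\xi^i\mid J=j),\qquad \sigma^i_j(w)=\ell_w(v^i_j),$$
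$$T(i,w,t)=\sum_jf_j\{z^i_j(w,t)v^i_j+z^0_j(w,t)v^0_j\}.$$
For $A'\in\{A_L,A_U\}$, we have $(z^i-z^0)A'\ge z^iA_L-z^0A_U$. The formulas for $A_L$ and $A_U$ then give
$$(\Gamma,\Sigma)(\pi_{i,w,t})\ge T(i,w,t).\tag{S6}$$
This extends to convex combinations, because $\Gamma$ is concave and $\Sigma$ is affine.

### S2.1 Lemmas

**Lemma S1.** Let $\Phi_1,\dots,\Phi_{n'}$ be independent random continuous functions on $[0,1]^2$. Suppose there are random variables $R_l$ such that:

- $|\Phi_l|\le R_l$;
- $w\mapsto\Phi_l(w,y)$ has total variation at most $R_l$ for every $y$;
- $|\Phi_l(w,y)-\Phi_l(w,y')|\le R_l|y-y'|^{1/2}$.

Then $\mathbb E\sup|\sum_l(\Phi_l-\mathbb E\Phi_l)|\le C(\sum_l\mathbb ER_l^2)^{1/2}$.

*Proof.* Symmetrize and condition on the functions. The resulting Rademacher process is sub-Gaussian for the Euclidean distance between the vectors $(\Phi_l(w,y))_l$. Put $R^2=\sum_lR_l^2$.

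For fixed $y$, let $\Xi(w)=\sum_lR_l\,\mathrm{TV}_{[0,w]}\Phi_l(\cdot,y)\in[0,R^2]$. The squared distance between $(w,y)$ and $(w',y)$ is at most $|\Xi(w)-\Xi(w')|$. For $0<\varepsilon\le1$, each such slice is therefore covered by $\lceil\varepsilon^{-2}\rceil$ balls of radius $\varepsilon R$.

Taking $\lceil\varepsilon^{-2}\rceil$ equally spaced values of $y$ covers the square by $\lceil\varepsilon^{-2}\rceil^2$ balls of radius $2\varepsilon R$. Dudley's inequality bounds the expected supremum by the expected absolute value at one point plus a constant times the entropy integral (van der Vaart and Wellner, 1996, Corollary 2.2.8). Both are at most $CR$. Take expectations. ∎

**Lemma S2.** There is a constant $C_1$ such that, for $m\ge64$ and every law in $\mathcal P$, the following hold simultaneously for all $(i,w,t)$ with probability at least $1-\delta/2$:
$$\|\hat T-T\|_\infty\le r_t,\qquad |\ell_w(T)-\mathbb E\ell_w(T)|\le r_t.$$

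*Proof.* Fix $t$, a cell $j$ and $i\in\{0,1,2\}$. Let $U_1,\dots,U_m$ be independent and uniform on $[-1,1]$. Define
$$\hat\alpha(w)=\frac1{\sqrt m}\sum_l\ell_w(\xi^i_{jl}),\qquad \zeta(y)=\frac1{\sqrt m}\sum_l\big[\operatorname{sign}\{\ell_y(\xi^i_{jl})-U_l\}-\ell_y(\xi^i_{jl})\big].$$
Given the data, the summands of $\zeta$ are independent and centered. The signs at $y$ and $y'$ differ with probability at most $|y-y'|$. Hence
$$\mathbb E_U\zeta(y)^2\le1,\qquad \mathbb E_U\{\zeta(y)-\zeta(y')\}^2\le4|y-y'|.$$

The function $z(w,y)=\mathbb E_U\varphi_t\{\hat\alpha(w)+\zeta(y)\}$ takes values in $[0,1]$ and equals $z^i_j(w,t)$ at $y=w$. It is monotone in $w$, because $\hat\alpha$ is affine. It is $1/2$-Hölder in $y$ with constant 2. Condition on the weights, and apply Lemma S1 with $R_l=2$ to each coordinate of the summands of $\hat T$. This gives
$$\mathbb E\sup_w\|\hat T-T\|_\infty\le C/\sqrt n.$$

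For the second bound, put $\alpha(w)=\sqrt m\,\sigma^i_j(w)$ and $\mathsf e=\max_w|\hat\alpha(w)-\alpha(w)|$. The maximum is attained at an endpoint, so $\mathbb E\mathsf e^2\le2$. For real $\zeta$, define
$$\Upsilon(w,\zeta)=\alpha(w)\varphi_t\{\hat\alpha(w)+\zeta\}-\alpha(w)_+,\qquad B_\zeta=t+1+\mathsf e+|\zeta|.$$
The factor $\varphi_t$ equals 1 if $\alpha(w)\ge B_\zeta$, and equals 0 if $\alpha(w)\le-B_\zeta$. In both cases $\Upsilon=0$. We may therefore clip $\alpha$ to $[-B_\zeta,B_\zeta]$ without changing $\Upsilon$.

It follows that $|\Upsilon|\le B_\zeta$, that $\Upsilon(\cdot,\zeta)$ has total variation at most $4B_\zeta$, and that
$$|\Upsilon(w,\zeta)-\Upsilon(w,\zeta')|\le\max(B_\zeta,B_{\zeta'})\,|\zeta-\zeta'|.$$
By Cauchy–Schwarz, $\Phi_j(w,y)=f_jm^{-1/2}\,\mathbb E_U\Upsilon\{w,\zeta(y)\}$ satisfies Lemma S1 with $R_j=4f_jm^{-1/2}(t+3+\mathsf e)$.

These functions are independent across cells, and $\Phi_j(w,w)$ differs from $f_j\sigma^i_jz^i_j$ by a deterministic term. Since $\sum_jf_j^2\le F/K$ and $mK\ge n/(16F)$,
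$$\mathbb E\sup_w|\ell_w(T)-\mathbb E\ell_w(T)|\le Ct/\sqrt n.$$
By Markov's inequality, the failure probability at a given $t$ is at most $C/(C_1t^2)$. Sum over $t$ and take $C_1$ large. ∎

**Lemma S3.** Let $1\le t\le\sqrt m/8$ and $\gamma=t\sqrt m$. Let $h(\sigma)$ be the mean of $\varphi_t(m^{-1/2}\sum_l\varsigma_l)$ for $m$ independent signs with mean $\sigma$. Then $h$ is nondecreasing, $h(0)\ge\exp(-25t^2)$, and
$$\mathbb E\ell_w\{T(i,w,t)\}\ge h(0)\left\{\tfrac18H_i\min(\gamma H_i,1)-\min(\beta_i,1/\gamma)\right\},\tag{S7}$$
where $H_i=\sum_jf_j\max(\sigma^i_j,\sigma^0_j,0)$ and $\beta_i=-\sum_jf_j(\sigma^i_j+\sigma^0_j)$.

*Proof.* Monotonicity follows by coupling. Let $\mathsf S=\sum_l\varsigma_l$. The likelihood ratio of mean $\sigma$ against mean 0 is $\prod_l(1+\sigma\varsigma_l)$. It is at most $\exp(\sigma\mathsf S)$, and for $|\sigma|\le1/2$ it is at least $\exp(\sigma\mathsf S-m\sigma^2)$.

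At $\sigma=(t+3)/\sqrt m$, Chebyshev's inequality gives $\mathsf S/\sqrt m\in[t+1,t+5]$ with probability at least $3/4$. On this event, $\varphi_t=1$ and the likelihood ratio is at most $\exp(24t^2)$. This gives the bound on $h(0)$.

The factor $\varphi_t$ vanishes unless $\mathsf S\ge\gamma$. Hence $h(\sigma)\le h(0)\exp(\gamma\sigma)$ for $\sigma\le0$, and $h(\sigma)\ge h(0)\exp(\gamma\sigma/2)$ for $0\le\sigma\le1/(2\gamma)$. By monotonicity, $h(\sigma)\ge h(0)\{1+\min(\gamma\sigma,1)/4\}$ for all $\sigma\ge0$.

For two scores $\sigma,\sigma'$ and $y=\max(\sigma,\sigma',0)$, we obtain the two bounds
$$\frac{\sigma h(\sigma)+\sigma'h(\sigma')}{h(0)}\ge\sigma+\sigma'+\frac y4\min(\gamma y,1),\qquad \frac{\sigma h(\sigma)+\sigma'h(\sigma')}{h(0)}\ge y-\frac1\gamma.$$
The first uses $\sigma\{h(\sigma)-h(0)\}\ge0$. The second uses $\sigma\exp(\gamma\sigma)\ge-1/(2\gamma)$.

Unconditionally, the signs in Step 1 are independent with mean $\sigma^i_j$, so $\mathbb Ez^i_j=h(\sigma^i_j)$. Average the two bounds over cells. The convex function $\gamma y^2/(1+\gamma y)$ lies between $\frac12y\min(\gamma y,1)$ and $y\min(\gamma y,1)$, so Jensen's inequality yields (S7). ∎

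**Lemma S4.** For every law in $\mathcal P(\theta,g)$ and every $w$, some $i\in\{1,2\}$ satisfies
$$H_i\ge bg\max(w,\bar\tau)/16.$$
If $\bar\tau\le g/16$, this holds with $i=1$.

*Proof.* Let $\sigma^i(x)=\ell_w\{\mathbb E(\xi^i\mid X=x)\}$ and $D^*=\mathbb E\max(\sigma^0,\sigma^1,\sigma^2,0)$. We have $b\ell_w(A_L,\tau)=\max(\sigma^1,\sigma^2)$. Because $p_0\ge q_0$ and $\tau\ge0$, we also have $-b\ell_w(A_U,\tau)\le\max(\sigma^0,0)$.

Every feasible policy therefore satisfies $bw\Gamma\le b\ell_w(\Gamma,\Sigma)\le D^*$, so $D^*\ge bwg$. Also $D^*\ge\mathbb E\,\sigma^2(X)\ge b(\bar\tau-2w)$. Use the second bound when $w\le\bar\tau/4$ and the first otherwise. This gives $D^*\ge bg\max(w,\bar\tau)/4$.

Let $D=\sum_jf_j\max(\sigma^0_j,\sigma^1_j,\sigma^2_j,0)$. In Model D, $D=D^*$. In Model H, each $\sigma^i$ has Hölder constant at most $4bL$, so $|D-D^*|\le4bLM^{-s}\le b\theta g/8$. In both models, $D\ge bg\max(w,\bar\tau)/8$.

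The first claim follows from $H_1+H_2\ge D$. For the second, $\sigma^2-\sigma^1=bw(\tau-q_1)\le bw\tau$. Thus $H_1\ge D-bw\bar\tau\ge D/2$ when $\bar\tau\le g/16$. ∎

### S2.2 Safety

On the event of Lemma S2, every combination kept in Step 3 has $T\ge0$. By (S6), it has $\Gamma\ge0$ and $\Sigma\ge0$. The benchmark has $\Gamma=\Sigma=0$. This proves (1).

### S2.3 Gain of the learned policy

Put $\nu=\theta g\sqrt m$, $C_2=2^{16}/b$ and $t=\lceil C_2\kappa/\nu\rceil$. Then
$$\gamma\ge\frac{C_2}{g\max(g,\theta)}.$$
We verify $t\le\sqrt m/8$ in Section S2.4. Fix $w$, choose $i$ by Lemma S4, taking $i=1$ if $\bar\tau\le g/16$, and write $H=H_i$. We claim that
$$\min(\beta_i,1/\gamma)\le\tfrac1{16}H\min(\gamma H,1).\tag{S8}$$

This is immediate if $\gamma H\ge16$. That case includes $\bar\tau>g/16$, since then $\bar\tau\ge\max(g,\theta)/16$ and $\gamma H\ge C_2b/256$.

Otherwise $\bar\tau\le g/16$, so $i=1$, $\beta_1=bw\bar\tau$ and $\gamma\ge C_2/g^2$. Using $\max(w,\bar\tau)^2\ge w\bar\tau$,
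$$H\min(\gamma H,1)\ge\frac{\gamma H^2}{16}\ge\frac{C_2b^2w\bar\tau}{2^{12}}=16\beta_1.$$
This proves (S8). It is the step at which the survival effect cancels.

Now $\gamma H\ge b\nu/16$ and $\max(w,\theta)\ge\ell_w(1,\theta)/2$. By (S7) and (S8), for every $w$ there is an $i$ such that
$$\mathbb E\ell_w\{T(i,w,t)\}\ge\ell_w(\Lambda g,\ \Lambda\theta g),\qquad \Lambda=c_1\exp(-25t^2)\min(\nu,1).\tag{S9}$$

Work on the event of Lemma S2. Let $\mathcal C$ be the convex hull of the vectors $T(i,w,t)$ at this $t$, which is compact. Let $y^*=(\Lambda g-r_t,\ \Lambda\theta g-r_t)$. By (S9), $\max_{\mathcal C}\ell_w\ge\ell_w(y^*)$ for every $w$.

It follows that $\mathcal C$ meets the quadrant $\{y:y\ge y^*\}$. Otherwise the two sets could be strictly separated by a linear functional with nonnegative coefficients, which is a positive multiple of some $\ell_w$.

Some combination therefore has $\hat T-(r_t,r_t)\ge(\Lambda g-3r_t,\ \Lambda\theta g-3r_t)$. If $\Lambda\theta g\ge6r_t$, this combination is kept. By the selection rule and (S6), the returned policy then satisfies
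$$\Gamma(\hat\pi)\ge\Lambda g/2,\qquad \Sigma(\hat\pi)\ge0.$$

### S2.4 Verification of the sample size

It remains to show that Step 1 proceeds with probability at least $1-\delta/2$, that $t\le\sqrt m/8$, that $\Lambda\theta g\ge6r_t$, and that $\Lambda>2\phi$.

Let $Q=\min(\kappa/\phi,\sqrt K\kappa^2)$, so that $\log(3+Q)\le2\log K$. The assumed sample size and (3) give
$$\nu^2\ge C_3\left\{K^{-1/2}+\phi^2+\frac{\kappa^2}{\log(3+Q)}\right\},\qquad m\ge C_3\log K,$$
where $C_3$ can be made arbitrarily large by increasing $C$. For large $C_3$, we have $t^2\le2+\log(3+Q)/104$. Hence $t\le\sqrt m/8$, and
$$t^3\exp(25t^2)\le\exp(26t^2)\le C(3+Q)^{1/4}.\tag{S10}$$

Each cell count in the first half has mean at least $2m$. By the Chernoff bound, Step 1 stops with probability at most $K\exp(-m/4)\le\delta/4$.

Next,
$$\sqrt K\nu^2\ge C_3\{1+Q/\log(3+Q)\}\ge cC_3(3+Q)^{1/2}.$$
Since $\sqrt K\nu\ge(\sqrt K\nu^2)^{1/2}$, we get $\sqrt K\min(\nu,\nu^2)\ge c\sqrt{C_3}\,(3+Q)^{1/4}$. Together with $\theta g\sqrt n\ge\nu\sqrt K$ and (S10), this gives $\Lambda\theta g\ge6r_t$ for large $C_3$.

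Finally, $\Lambda>2\phi$ is trivial if $\phi=0$. If $\nu\ge1$, then $t\le C_2+1$, so $\Lambda\ge c>2c_0$. If $\nu<1$ and $\phi>0$, then
$$\nu^2/\phi^2\ge C_3\{1+Q^2/\log(3+Q)\}\ge cC_3(3+Q)^{1/2},$$
and (S10) gives $\Lambda>2\phi$ for large $C_3$. ∎

## S3 Proof of Corollary 1

Let $g$ be a fixed multiple of $g_n$. The restrictions on $a$ make $g$ polynomially small and $K=(\theta g)^{-d/s}$ polynomially large. Thus (3) holds for large $n$, and $\log K\asymp\log n$. At $\phi=0$, the first and third terms of $\Psi(Q)$ are
$$(\theta g)^{-(4s+d)/(2s)}\qquad\text{and}\qquad \frac{(\theta g)^{-d/s}}{g^2\max(g,\theta)^2\log(3+Q)}.$$

Consider first $g=g_n$.

- In the first regime, $\kappa=1$ for large $n$. In the second, $\kappa=\theta/g$ and $K\kappa^4=n\theta^4\log n$. In both, $\sqrt K\kappa^2$ grows as a power of $n$. The third term therefore dominates both bounds of Theorem 2, and it is of order $n$.
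- In the third regime, the first term equals $n$. It dominates because $\sqrt K\kappa^2\le n\theta^4\le1$.

Multiplying $g$ by a constant $t>1$ reduces these terms by a factor of order at least $t^2$, and dividing $g$ by $t$ increases them by such a factor. This proves the claim for $\phi=0$.

For $\phi=c_0$, both bounds are of order $(\theta g)^{-(2s+d)/s}$, which gives the last claim. ∎

## S4 Proof of Theorem 3

Use Steps 1 and 2 of Estimator 1 with $t=1$, and with the single vector $\xi^3=-\xi^0$ in place of $\xi^1$ and $\xi^2$. Lemmas S2 and S3 apply unchanged. Write $\sigma_j=\sigma^3_j=-\sigma^0_j$ and $u_j=z^3_j-z^0_j$, and define
$$\bar u_j=\mathbb Eu_j=h(\sigma_j)-h(-\sigma_j),\qquad \bar T(w)=\mathbb E\ell_w\{T(w)\}=\sum_jf_j\sigma_j\bar u_j.$$
Since $\Delta-\tau\le A\le\Delta$, the candidate $\pi_w$ satisfies
$$(\Gamma^\circ,\Sigma)(\pi_w)=T(w)-\Big(\sum_jf_j\vartheta_ju_j,\ 0\Big),\qquad \vartheta_j=b\,\mathbb E(\Delta-A\mid J=j)\in[0,3\theta].$$
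The $\vartheta_j$ are unknown but deterministic.

### S4.1 Safety

The Hellinger affinity between $m$ independent signs of mean $\sigma$ and $m$ of mean $-\sigma$ is $(1-\sigma^2)^{m/2}$. Their total variation distance is therefore at most $\sqrt m|\sigma|$. Also $\sigma_j\bar u_j\ge0$. Hence $\bar u_j^2\le\sqrt m\,\sigma_j\bar u_j$, and
$$\sum_jf_j|\bar u_j|\le\{\sqrt m\,\bar T(w)\}^{1/2}.$$

Apply Lemma S1 across cells to the functions $f_j\vartheta_jz(w,y)$ from the proof of Lemma S2. With probability at least $1-\delta/4$,
$$\sup_w\Big|\sum_jf_j\vartheta_j(u_j-\bar u_j)\Big|\le\frac{C\theta}{\sqrt K}\le C\theta(\sqrt m\,r_1)^{1/2}.$$
On the event of Lemma S2,
$$\bar T+r_1\le\ell_w(\hat T)+3r_1\le\bar T+5r_1.$$
On both events, and for a suitable $C_4$, every $w$ satisfies
$$\sum_jf_j\vartheta_ju_j\le\Pi(w):=\theta\min\Big[3,\ C_4\big\{\sqrt m\,(\ell_w(\hat T)+3r_1)_+\big\}^{1/2}\Big].$$
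The penalty $\Pi$ is observable. Run Step 3 with $\hat T(w)-(\Pi(w),0)$ in place of $\hat T(w)$. Because $\Gamma^\circ$ and $\Sigma$ are affine, every kept combination has $\Gamma^\circ\ge0$ and $\Sigma\ge0$.

### S4.2 Gain of the learned policy

Suppose now that $\bar\tau\ge\theta$ and $G\ge g$. We have $\bar\tau\le3\theta\le g/16$ and $\sigma^3_j\ge\sigma^1_j$. Lemma S4 therefore gives
$$H:=\sum_jf_j|\sigma_j|\ge bg\max(w,\theta)/16.$$
In (S7), $\beta_3=0$. Hence
$$\bar T(w)\ge cH\min(\sqrt mH,1)\ge\ell_w(\Lambda g,\Lambda\theta g),\qquad \Lambda=c_2\min(\nu,1),\quad \nu=\theta g\sqrt m.$$

The assumed sample size gives $\nu^2\ge C_3(K^{-1/2}+\phi^2)$ and $m\ge C_3\log K$. As in Section S2.4, it follows that $\Lambda\theta g\ge12r_1$, that $\Lambda>4\phi$, and that Step 1 stops with probability at most $\delta/4$.

In particular, $\bar T\ge12r_1$, so $\Pi\le C\theta\min\{1,(\sqrt m\,\bar T)^{1/2}\}$. Since $\theta\le c_0g$, we also have $w\theta\le Cc_0H$.

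If $\sqrt mH\ge1$, then $H\le C\bar T$. Otherwise $H\le C(\bar T/\sqrt m)^{1/2}$. In both cases $w\Pi\le Cc_0\bar T\le\bar T/2$. Thus, for every $w$,
$$\ell_w\{T(w)-(\Pi(w),0)\}\ge\ell_w(\Lambda g/2,\ \Lambda\theta g/2)-r_1.$$
The separation argument of Section S2.3, with $\Lambda/2$ in place of $\Lambda$, gives $\Gamma^\circ(\hat\pi)\ge\Lambda g/4>\phi g$ and $\Sigma(\hat\pi)\ge0$. The total failure probability is at most $\delta$. ∎
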